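# Tracking True Influencers in Drifting Poisson Activity Streams With Monotone Submodular Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*— Probabilistic decay lets each past social activity take part in the analysis with a probability that falls with its age. We ask whether it can identify the users who are actually influential now. We assume that activities are independent Poisson events with unknown, drifting rates. For every monotone submodular utility, we give a polynomial-time $(1-1/e-O(\epsilon))$-approximation to the true current optimum from $\tilde O(\epsilon^{-3})$ periods of history. This bound is independent of the budget $k$ and of the cascade depth. The requirement on drift is that the decayed average network lie within total squared Hellinger distance $\epsilon^3k/\mathrm{polylog}(n/\epsilon)$ of the current one, where $n$ is the number of users. The main tool is a stability theorem: every independent cascade network has at most $\epsilon k$ *anchors* that protect all size-$k$ seed sets containing them against all changes of this size. For additive utilities and drift speed $\Delta$, the tracking error is $\tilde O(\Delta^{1/3})$, which is optimal up to logarithmic factors.**

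***Index Terms*— Influence maximization, probabilistic decay, sample complexity, robustness.**

## I. INTRODUCTION

A company that hires influencers pays for the audience they will reach during its campaign. Influence maximization (IM) [2] selects $k$ such users when the influence probabilities are known. In practice one sees only a stream of past activities, and the probabilities behind it keep changing.

Zhao et al. [1] proposed the *probabilistic-decaying social activity stream* (PDSAS) model for this situation. Each recorded activity participates independently, with a probability determined by its age. A seed set is scored by the expected value of an arbitrary monotone submodular utility of the users it reaches. Their guarantees compare the output with the best score on the recorded data. This leaves open the question that motivates the model: *do the decayed activities reveal who is influential now, and how quickly can we afford to forget them?*

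One could estimate every probability accurately and then optimize. The guarantee in [3] asks for $\tilde O(|E|^2n^2/(k^2\epsilon^2))$ observations of each edge. One could also average over observed periods. For general submodular utilities, the bound in [4] is $O(k\ell\epsilon^{-2}\log n)$ periods, where the cascade depth $\ell$ may be of order $n$. Both results assume that the network stays fixed throughout.

Solving the PDSAS problem exactly is not enough either. Let a hub have weight $k^2$, and let $k^4$ other users have weight 1 and influence the hub at rate $k^{-2}$ per period. The utility is the total weight reached. Record $N<k/(2\ln k)$ periods and use participation probability $1/N$. For large $k$, at least $k$ users have influenced the hub, with high probability. Together, $k$ of them score at least $k+k^2(1-e^{-k/N})>k^2+k-1$, which beats every set containing the hub. Thus the exact maximizer has true influence at most $2k$, while the hub alone is worth $k^2$.

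We show that reserving a small part of the budget for *anchors* removes such failures, whether they come from sampling noise or from drift. Our contributions are as follows. Throughout, $\tilde O$ hides powers of $\log(n/\epsilon)$.

- For independent cascades with any monotone submodular utility, we prove that $\epsilon k$ anchors make seed sets stable against all perturbations of bounded total Hellinger size (see Section IV).
- For Poisson activity streams with bounded total drift, we prove that anchors and probabilistic decay identify near-optimal true influencers from polylogarithmically many periods, for fixed $\epsilon$ (see Sections III and V).
- For additive utilities in the same model, we determine the optimal tracking error up to logarithmic factors (see Section V-B).

## II. PROBLEM FORMULATION

Let $V$ be an indexed set of $n\ge2$ users, and let an *edge* be an ordered pair of distinct users. We fix $1\le k\le n$ and $0<\epsilon\le1/20$, and put $L=\ln(n/\epsilon)$. The letters $c,C,C'$ denote positive absolute constants.

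### A. Some Definitions

For a directed graph $\omega$ on $V$, let $\sigma(S;\omega)$ be the set of users reachable from $S$, including $S$. The utility $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$, and is given by a value oracle. We call it *additive* if $f(X)=\sum_{v\in X}f(\{v\})$. Let $f_{\max}=\max_vf(\{v\})>0$.

*Definition 1 (Influence):* For edge probabilities $p=(p_e)$, write $\omega\sim p$ if each edge $e$ is *live* in $\omega$ independently with probability $p_e$. Put
$$F_p(S)=\mathbb E_{\omega\sim p}f(\sigma(S;\omega)),\qquad \mathrm{OPT}_k(p)=\max_{|S|\le k}F_p(S).$$

This is the independent cascade model. The function $F_p$ is monotone and submodular, so $\mathrm{OPT}_j(p)/j$ is non-increasing in $j$. Also, $f_{\max}\le\mathrm{OPT}_k(p)$. We write $F_p(b\mid S)$ and $f(b\mid S)$ for marginal gains.

*Definition 2 (Distance):* For $a,a'\in[0,1]$, the squared Hellinger distance is
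$$d(a,a')=(\sqrt a-\sqrt{a'})^2+(\sqrt{1-a}-\sqrt{1-a'})^2 .$$
For vectors, $d(p,p')=\sum_ed(p_e,p'_e)$.

### B. Drifting Social Activity Streams

An activity on edge $(u,v)$ records that $v$ reacted to $u$. We do not model the content labels or the delay threshold of [1]. The number of activities on $e$ in period $s$ is Poisson with unknown mean $\lambda_s(e)$. All counts are independent, and the rates are fixed in advance. The true network at time $t$ has probabilities $p^*_e=1-e^{-\lambda_t(e)}$.

Let the decay function $h\ge0$ be supported on the ages of finitely many recorded periods, with $\sum_xh(x)=1$. Its *memory length* is $N=1/\max_xh(x)$. An activity $a$ from period $t_a$ participates with probability $h(t-t_a)$. The PDSAS objective is therefore $F_{\hat p}$, where
$$\hat p_e=1-\prod_{a\text{ on }e}\big(1-h(t-t_a)\big).$$
We define the decayed average network and the *drift* $D$ by
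$$\bar\lambda=\sum_xh(x)\lambda_{t-x},\qquad \bar p_e=1-e^{-\bar\lambda(e)},\qquad D=d(\bar p,p^*).$$

### C. The True Influencer Tracking Problem

*Problem 1:* Given the activities up to time $t$, find $S_t$ with $|S_t|\le k$ that approximately maximizes $F_{p^*}(S_t)$.

## III. CONSTRUCTING A CONFIDENCE BOUND

With a short memory, $d(\hat p,p^*)$ may be enormous, and most edges may never be observed. However, the error in any one quantity can be undone by a small change to $\hat p$.

*Lemma 1:* Let $N\ge2$ and $\tau,u>0$, and let $\varphi(p)$ be a fixed function that is affine in each $p_e$. With probability at least $1-e^{-u}$, there is a probability vector $p'$ such that
$$\varphi(p')+\tau\, d(\hat p,p')\le\varphi(p^*)+\tau(40D+80u/N).$$

A union bound over seed sets takes $u=O(k\log n)$. Hence we need a seed set whose score survives every perturbation of size about $D+k\log n/N$.

## IV. ANCHORING A SEED SET

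### A. The Share of a User

Fix a graph $\omega$ and a user $v$. List the users that can reach $v$ by increasing distance to $v$, breaking ties by index. A reverse search produces this list. It *processes* a user by revealing the live edges into that user, and the edges revealed so far determine the next user. Given $S$, let $Z_v$ be the part of the list before the first member of $S$, or the whole list if there is none.

Next, order $\sigma(S;\omega)$ by the key $(\mathrm{dist}_\omega(S,v),v)$. Let $w^S_v$ be the marginal utility of $v$ given its predecessors in this order, and let $w^S_v=0$ if $v$ is not reached. By submodularity,
$$\sum_vw_v^S=f(\sigma(S;\omega)),\qquad \sum_{v\in X}w^S_v\le f(X)\quad\text{for all }X.\tag{1}$$

*Definition 3 (Share):* For a user $b$, put
$$r_b(\omega)=\sum_{v:\,b\in Z_v}w_v^{S\cup\{b\}},\qquad \rho_S(b)=\mathbb E_{\omega\sim p}\,r_b(\omega).$$

The share is the utility credited to $b$ when it joins $S$ and claims the users it reaches first. It is zero for $b\in S$. A user can have a large share and no marginal gain.

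*Lemma 2:* The following hold for every fixed graph, and (a) and (b) therefore also hold in expectation.

(a) $\sum_{b\in T}\rho_{T\setminus\{b\}}(b)=F_p(T)$ for every set $T$.

(b) $\rho_S(b)$ is non-increasing in $S$.

(c) $r_b$ does not depend on the edges into $b$, and $\sum_{v:\,b\in Z_v}w^S_v\le r_b$.

### B. Small Shares Imply Stability

Given $p$ and $p'$, let $x_b=\sum_{e\text{ into }b}d(p_e,p'_e)$ and $x(Z)=\sum_{b\in Z}x_b$. If $p'\le p$, we couple the two models as follows. Draw $\omega\sim p$, *mark* each live edge independently with probability $1-p'_e/p_e$, and delete the marked edges to obtain $\omega'\sim p'$.

For a general utility, the weights in (1) depend on the whole graph. It is therefore not enough to preserve each user's probability of being reached. We need a guarantee conditional on almost every realization.

*Lemma 3:* There is $c\in(0,1)$ with the following property. Suppose that
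$$0\le p_e-p'_e\le(c\epsilon/L^2)\min(p_e,1-p_e)\quad\text{for all }e.$$
Fix $S$, $v$, and $\beta\in[\epsilon,1]$. Call $\omega$ *fragile* if
$$v\in\sigma(S;\omega),\qquad x(Z_v)\le c\beta^2/L^3,\qquad P\big(v\notin\sigma(S;\omega')\mid\omega\big)>\beta .$$
Then $P(\omega\text{ is fragile})\le\epsilon^2/n$.

Any particular path to $v$ may well lose many edges, so the proof cannot follow a single path. Instead we amplify the marking, so that a fragile connection must cross many layers of marked edges. Each further layer then halves the probability that a short reverse search finds the connection.

*Lemma 4:* For all $p$, $p'$, and $S$, with shares computed under $p$,
$$F_{p'}(S)\ge(1-2\epsilon)F_p(S)-\epsilon f_{\max}-\frac{CL^3}{\epsilon}\sum_bx_b\,\rho_S(b).$$

*Lemma 5:* If $f$ is additive, then also
$$F_{p'}(S)\ge(1-2\epsilon)F_p(S)-C\sum_bx_b\Big(\rho_S(b)+\frac{L^2}{\epsilon}F_p(b\mid S)\Big).$$

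### C. The ANCHOR Algorithm

Algorithm 1 makes all shares small. Here $\mathrm{Greedy}(j)$ denotes $j$ steps of the greedy algorithm [5] on $F_p$.

```
Algorithm 1  ANCHOR(p, k)
1  R ← ⌈log₂(2n)⌉;  g ← ⌈εk/R⌉;  B ← 2·F_p(Greedy(k))
2  H ← ∅
3  repeat R times
4      U ← { b : ρ_H(b) > 2B/g }
5      add to H a uniformly random subset of U of size min(g−1, |U|)
6  if ρ_H(b) ≤ 2B/g for all b then return H, else go to line 2
```

*Theorem 1:* ANCHOR makes at most two attempts in expectation and returns a set $H$ with $|H|\le\epsilon k$. For every $S\supseteq H$ with $|S|\le2k$, and every $p'$,
$$F_{p'}(S)\ge F_p(S)-\Big(5\epsilon+\Gamma\,\frac{d(p,p')}{k}\Big)\mathrm{OPT}_k(p),\tag{2}$$
where $\Gamma=CL^4/\epsilon^2$. If $f$ is additive and $F_p(b\mid S)\le2\,\mathrm{OPT}_k(p)/k$ for all $b$, one may take $\Gamma=CL^2/\epsilon$.

The same $H$ works for all $p'$, including those that create or remove edges. From now on, $\Gamma$ takes the second value if $f$ is additive and the first otherwise.

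*Lemma 6:* For all $p$ and $p'$,
$$\mathrm{OPT}_k(p)\le\big(1+12\epsilon+20\Gamma d(p,p')/k\big)\mathrm{OPT}_k(p').$$

## V. AN ALGORITHM FOR TRUE INFLUENCER TRACKING

### A. The ANCHORIT Algorithm

```
Algorithm 2  ANCHORIT at time t
1  compute p̂ from the stream and the decay function
2  simulate poly(n, 1/ε) graphs from p̂; below, evaluate
   influences and shares by averaging over these graphs
3  H ← ANCHOR(p̂, k)
4  T ← Greedy(k − |H|)
5  return S_t = H ∪ T
```

The simulations use no further data. The expected running time is polynomial in $n$, $1/\epsilon$, and the number of stored activities.

*Theorem 2:* In the model of Section II-B, suppose that
$$N\ge C'\,\Gamma\epsilon^{-1}\ln n\qquad\text{and}\qquad D\le\frac{\epsilon k}{C'\,\Gamma}.$$
Then, with probability at least $1-1/n$,
$$F_{p^*}(S_t)\ge(1-1/e-22\epsilon)\,\mathrm{OPT}_k(p^*).$$
If line 4 uses exhaustive search, the ratio is $1-22\epsilon$.

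Thus memory length $O(L^5/\epsilon^3)$ suffices for every monotone submodular utility, and $O(L^3/\epsilon^2)$ suffices for additive ones.

*Remark:* The same proof applies when $\hat p$ is the vector of edge frequencies in an even number $N$ of independent graphs drawn from $\bar p$. For independent cascades, this removes both $k$ and the depth from the bound of [4], at the cost of a factor $\tilde O(1/\epsilon)$.

### B. How Fast to Forget

We say that the rates have *speed* $\Delta$ if
$$\sum_e\big(\sqrt{\lambda_s(e)}-\sqrt{\lambda_{s-1}(e)}\big)^2\le\Delta^2k\quad\text{for all }s.$$

*Corollary 1:* Let $h(x)\propto e^{-x/\ell}$ for $0\le x<\ell$, where $\ell=\lceil2C'\Gamma\epsilon^{-1}\ln n\rceil$. The conclusion of Theorem 2 holds at each time with $\ell$ recorded periods if $\Delta\le c\epsilon^{9/2}/L^7$. For additive $f$, it suffices that $\Delta\le c\epsilon^3/L^4$.

The error is therefore $\tilde O(\Delta^{2/9})$ in general and $\tilde O(\Delta^{1/3})$ for additive utilities. The latter is optimal up to logarithmic factors, even with unlimited computation.

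*Theorem 3:* Let $n\ge4k$ and $0<\Delta\le1$. There is an additive utility such that every algorithm has expected approximation ratio at most $1-\Delta^{1/3}/34$ on some stream of speed $\Delta$. If only $\ell$ periods are observed, it has expected ratio at most $1-1/(24\sqrt\ell)$ on some stream with constant rates.

## VI. RELATED WORK

Dynamic IM algorithms such as [1] and [6] optimize a changing objective that is given to them. They achieve fast updates, which we do not attempt. Our concern is the gap between that objective and true influence.

For learning in a fixed network, the closest work is by Sadeh et al. [4], whose depth-dependent bound covers submodular utilities and diffusion models beyond ours. They also observe that, when the utility counts users, reverse sampling [7] needs only $O(k\epsilon^{-2}\log n)$ simulations. Spaeh et al. [8] develop algorithms for general models and observed cascades, and Chen et al. [9] infer the network from cascades. Zhang [10] and Seddighin [11] remove the factor $k$ from the running time of IM in a given model. The stationary additive case of Theorem 2 is close in spirit to this line of work. Our contribution lies in general utilities, drift, and simultaneous stability.

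In robust IM, Chen et al. [3] show that an uncertainty of order $1/n$ on every edge can defeat every seed set, so some limit on the total change is needed. He and Kempe [12] handle a finite family $\Sigma$ of models with $O(k\log|\Sigma|)$ seeds. Theorem 1 handles a whole Hellinger ball with $\epsilon k$ anchors.

Several of our ideas have earlier sources. For additive utilities, anchors are a form of approximately stable committee [13], and Algorithm 1 follows the sample-and-prune pattern [14]. Bounding sensitivity through a search that reveals little is due to [15], [16]. The layering in Lemma 3 is inspired by percolation arguments in [17], [18]. Lemma 1 is an infimum-convolution inequality in the spirit of [19] and of empirical likelihood [20].

## VII. CONCLUSION

Under Poisson activity and bounded total drift, probabilistic decay with anchors tracks the true influencers for every monotone submodular utility. For additive utilities, its error is optimal up to logarithmic factors. For general utilities, the optimal exponent of $\Delta$ lies between $2/9$ and $1/3$ and remains open.

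## PROOF OF LEMMA 1

*Proof:* Put $m=\lfloor N/2\rfloor\ge N/4$ and $\Psi_y(a)=\min_{a'\in[0,1]}\{ya'+d(a,a')\}$. Since $d$ is jointly convex, $\Psi_y$ is convex. We claim that for each edge $e$ and each real $y$,
$$\mathbb E\exp\Big(\frac m{20}\big(\Psi_y(\hat p_e)-yp_e^*\big)\Big)\le\exp\big(2m\,d(\bar p_e,p^*_e)\big).\tag{3}$$

Put each activity $a$ on $e$ into at most one of $2m$ bins, choosing each bin with probability $h(t-t_a)$. By Poisson splitting, the indicators that the bins are nonempty are independent Bernoulli variables with mean $\bar p_e$. Given the stream, each has mean $\hat p_e$. Group them into $m$ pairs. By Jensen's inequality, it suffices to show for one pair $I,I'$ that
$$\mathbb E\exp\Big(\tfrac1{20}\big(\Psi_y(\tfrac{I+I'}2)-yp^*_e\big)\Big)\le1+2d(\bar p_e,p^*_e).$$

Exchanging the outcomes 0 and 1 if necessary, assume $y\ge0$, and let $z=\min(y,2)$. We have $\Psi_y(0)=0$ and $\Psi_y(1)\le z$. Moreover, $\Psi_y(1/2)\le z/2-z^2/16$. For $y\le2$, take $a'=(1-y/4)/2$ and use $d(\frac12,\frac{1-s}2)\le s^2$. For $y>2$, take $a'=0$. So the exponent is at most $W/20$, where
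$$W=z\Big(\frac{I+I'}2-p_e^*\Big)-\frac{z^2}{16}\mathbf 1(I\ne I'),\qquad |W|\le2 .$$

Let $\mathbb E^*$ refer to independent indicators with mean $p^*_e$, and put $\nu=p_e^*(1-p_e^*)$. Then $\mathbb E^*W=-z^2\nu/8$ and $\mathbb E^*W^2\le17z^2\nu/16$. Let $G=e^{W/20}-1$. Since $|W/20|\le0.1$, we have $G/(1-G)\le W/20+2(W/20)^2$, and so $\mathbb E^*[G/(1-G)]\le0$.

For any masses $\pi,\pi^*\ge0$, the AM–GM inequality gives
$$\pi G\le\pi^*\frac G{1-G}+(\sqrt\pi-\sqrt{\pi^*})^2 .$$
Sum over the four outcomes. Squared Hellinger distance is subadditive over products, so $\mathbb EG\le2d(\bar p_e,p^*_e)$. This proves (3).

Now process the edges in a fixed order. Let $y_e$ be the slope of $\varphi/\tau$ in coordinate $e$, with earlier coordinates set to $p'$ and later ones to $p^*$. Let $p'_e$ attain $\Psi_{y_e}(\hat p_e)$. Telescoping gives
$$\frac{\varphi(p')-\varphi(p^*)}\tau+d(\hat p,p')=\sum_e\big(\Psi_{y_e}(\hat p_e)-y_ep^*_e\big)=:\Xi .$$
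The slope $y_e$ depends only on activities on earlier edges. Hence (3) yields $\mathbb Ee^{m\Xi/20}\le e^{2mD}$, and Markov's inequality finishes the proof. □

## PROOF OF LEMMA 2

*Proof:* Say that $b\in T$ *owns* $v$ if $b$ is the first member of $T$ on the list of $v$. For $b\notin S$, we have $b\in Z_v$ exactly when $b$ owns $v$ in $S\cup\{b\}$. Every reached user has one owner, so (1) gives (a).

When seeds are added, no key increases. A user who keeps the same owner keeps the same key. That user's set of predecessors can only grow, so the user's weight can only fall. An old seed acquires no new users. This proves (b).

For (c), assume $b\notin S$. A shortest path from $S\cup\{b\}$ uses no edge into $b$, so these edges affect neither owners nor keys. Adding $b$ to $S$ does not decrease the total weight, and it does not increase the weight of any user that $b$ does not own. Hence it does not decrease the total weight of the users that $b$ owns. □

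## PROOF OF LEMMA 3

*Proof:* Write $\delta_e=p_e-p'_e$ and $\mu_e=\min(p_e,1-p_e)$. Each term in Definition 2 gives a lower bound on $d$, and together they show that, whenever $p'_e<p_e$,
$$d(p_e,p'_e)\ge\frac{\delta_e^2}{4(\mu_e+\delta_e)}.\tag{4}$$
Put
$$\theta=\frac{c\epsilon}{L^2},\quad q=\frac{c\beta^2}{L^3},\quad m=\Big\lceil\log_2\frac{8n}{\epsilon^3}\Big\rceil,\quad M=\Big\lceil\frac{2m}\beta\Big\rceil,\quad \eta=\frac{\epsilon^3}{16n}.$$
Both $M\theta$ and $M^2q$ are $O(c/L)$.

**Amplifying the marks.** Independently give each live edge at most one of $M$ colors, each with probability $\delta_e/p_e$. Call colored edges *weak* and the other live edges *firm*. Let $A$ be the set reachable from $S$ by firm edges.

Run the reverse search from $v$ in $\omega$, ignoring colors and $S$. Stop just before the processed users would have total $x$-value above $q$, or when the list ends. Let $Y$ consist of $v$ and the tails of all live edges revealed. Define
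$$\mathcal E_j=\{\text{every live path from $S$ to $v$ has at least $j$ weak edges}\}\cap\{Y\cap A\neq\emptyset\}.$$

Suppose that $\omega$ is fragile. Then all of $Z_v$ is processed, so $Y$ meets $S\subseteq A$. Each color class is distributed as the set of marked edges. Hence the expected number of colors whose deletion disconnects $v$ exceeds $\beta M$. With probability at least $\beta/2$, there are at least $\beta M/2\ge m$ such colors, and then every path uses all of them. Therefore
$$P(\text{fragile})\le\frac2\beta P(\mathcal E_m).$$
We will show that
$$P(\mathcal E_{j+1})\le\tfrac12P(\mathcal E_j)+2\eta\qquad(j\ge1).\tag{5}$$
This gives $P(\mathcal E_m)\le2^{1-m}+4\eta\le\epsilon^3/(2n)$, which proves the lemma.

**Conditioning on the first layers.** Let $K$ be the set of users having a live path to $v$ with fewer than $j$ weak edges. Whether $K$ equals a given set depends only on the states (firm, weak, or absent) of the edges into that set. Condition on $K$ and these states, and let $P$ now denote the conditional law. The remaining edges, which we call *fresh*, keep their independent laws.

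The first condition in $\mathcal E_j$ says that $K\cap S=\emptyset$, so assume this. No firm edge enters $K$ from outside. Hence $A\cap K=\emptyset$, and in particular $v\notin A$.

Let $Y_i$ be the value of $Y$ after $i$ steps. Let $\mathcal G_i$ be the event that $Y_{i-1}\cap A=\emptyset$ and that the $i$-th processed user lies in $K$ and has a live in-neighbor in $A$. These events are disjoint. Their union $\mathcal G$ is contained in $\mathcal M=\{Y\cap A\ne\emptyset\}$. On $\mathcal G$, there is a path from $S$ to $v$ with at most $j$ weak edges, so $\mathcal E_{j+1}$ fails. Thus (5) follows once we show
$$P(\mathcal G)\ge\tfrac12P(\mathcal M)-2\eta.\tag{6}$$

**A comparison law.** Let $P^\circ$ be the law under which every fresh weak edge is absent instead. Consider the first step at which $Y$ meets $A$. The user being processed is outside $A$ and has a live in-neighbor in $A$, so the connecting edge is not firm. Under $P^\circ$ it cannot be fresh, and the user lies in $K$. Hence
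$$P^\circ(\mathcal G)=P^\circ(\mathcal M).\tag{7}$$

A *transcript* $z$ records the live edges revealed in the first few steps of the search, without colors. Let $Y(z)$ be the resulting value of $Y$. Let $A_z$ be the set reachable from $S$ by fresh firm edges whose heads have not been processed in $z$. Given $z$, the set $A_z$ has the same law under $P$ and $P^\circ$.

Clearly $A_z\subseteq A$. If $A_z$ misses $Y(z)$, then no live edge leads from $A_z$ to a processed user, and so $A=A_z$. Also, $z$ determines the next user to be processed, and the edges into $K$ are fixed. It follows that the two laws agree on

- the conditional probability of $\mathcal M$ given the final transcript, and
- the conditional probability of $\mathcal G_i$ given the transcript of $i-1$ steps.

**Comparing transcripts.** Call $z$ *typical* if $|\ln(P^\circ(z)/P(z))|\le1/3$. A revealed fresh edge with $\delta_e>0$ contributes either $\ln(1-M\delta_e/p_e)$ or $\ln(1+M\delta_e/(1-p_e))$ to this logarithm. Other edges contribute nothing. Each contribution is at most $2M\theta$ in absolute value. Under either law, its second moment and the absolute value of its mean are $O(M^2\delta_e^2/\mu_e)$. By (4) and the stopping rule, these bounds sum to $O(M^2q)$.

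Freedman's inequality [21] states that a martingale starting at 0, with increments bounded by $a$ and total conditional variance at most $s$, ever leaves $(-y,y)$ with probability at most $2\exp(-y^2/(2s+2ay/3))$. Apply it to the centered sum with $y=1/6$. For small $c$, under either law, some transcript along the search is atypical with probability at most $2e^{-\Omega(L/c)}\le\eta$.

Summing over typical transcripts, and using the disjointness of the $\mathcal G_i$, we get
$$P(\mathcal G)\ge e^{-1/3}\big(P^\circ(\mathcal G)-\eta\big),\qquad P^\circ(\mathcal M)\ge e^{-1/3}\big(P(\mathcal M)-\eta\big).$$
Since $e^{-2/3}>1/2$, these inequalities and (7) give (6). □

## PROOF OF LEMMA 4

*Proof:* Replacing $p'$ by $\min(p,p')$ increases neither $F_{p'}(S)$ nor any $x_b$, so assume $p'\le p$. Keep the notation $\delta_e,\mu_e,\theta$ of the previous proof. Call $e$ *tame* if $\delta_e\le\theta\mu_e$, and *wild* otherwise. By (4), a wild edge has $\delta_e\le8d(p_e,p'_e)/\theta$.

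Write $w_v=w^S_v(\omega)$ and $\Lambda=\sum_bx_b\rho_S(b)$. By (1),
$$F_p(S)-F_{p'}(S)\le\mathbb E\sum_vw_v\mathbf 1\big(v\notin\sigma(S;\omega')\big).\tag{8}$$

First consider the users $v$ for which a marked wild edge has its head in $Z_v$. By Lemma 2(c), they contribute at most
$$\sum_b\ \sum_{\text{wild }e\text{ into }b}\mathbb E\big[\mathbf 1(e\text{ marked})\,r_b\big]=\sum_b\ \sum_{\text{wild }e\text{ into }b}\delta_e\,\rho_S(b)\le\frac{8\Lambda}\theta .$$

Let $\omega^-$ be $\omega$ without its marked wild edges. Its edges are independent. Every other user reached in $\omega$ is also reached in $\omega^-$, with the same $Z_v$. Apply Lemma 3 to the passage from $\omega^-$ to $\omega'$, for all $\beta=2^i\epsilon\le1$ with $i\ge0$. For each $v$, the exceptional events have total probability at most $\epsilon/n$. Since $w_v\le f_{\max}$, they contribute at most $\epsilon f_{\max}$ to (8).

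Outside these events, given $\omega$ and $\omega^-$, such a user is lost with probability at most
$$\epsilon+2\sqrt{L^3x(Z_v)/c}\ \le\ 2\epsilon+\frac{L^3x(Z_v)}{c\epsilon}.$$
Finally, $\mathbb E\sum_vw_v=F_p(S)$, and $\mathbb E\sum_vw_vx(Z_v)\le\Lambda$ by Lemma 2(c). Adding the contributions proves the lemma. □

## PROOF OF LEMMA 5

*Proof:* Again assume $p'\le p$, and now define tame edges with $\theta=1/2$. Fix $v$, and put
$$\pi=P(v\in\sigma(S;\omega)),\quad X=\mathbb E\,x(Z_v),\quad X_0=\mathbb E\big[x(Z_v)\mathbf 1(v\notin\sigma(S;\omega))\big].$$
Run the reverse search one edge at a time. Stop when the next user is in $S$ (event $\mathcal H$), a marked wild edge is revealed (event $\mathcal W$), or the list ends (event $\mathcal A$). By (4), $P(\mathcal W)\le16X$.

For a revealed tame edge, let $\xi_e=-\delta_e/p_e$ if it is live and $\xi_e=\delta_e/(1-p_e)$ otherwise. These are martingale differences with $|\xi_e|\le1/2$. Let $M$ be their sum and $Q$ their total conditional variance. By (4), $\mathbb EQ\le16X$ and $Q_0:=\mathbb E[Q\mathbf 1_{\mathcal A}]\le16X_0$.

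Changing the tame probabilities to $p'$ has likelihood ratio $\prod(1+\xi_e)\ge1+M-\sum\xi_e^2$. Since $\mathbb EM=0$, the probability $\pi'$ that $v$ is reached under $p'$ satisfies
$$\pi'\ge P(\mathcal H)-\mathbb E[M\mathbf 1_{\mathcal A}]-\mathbb E[M\mathbf 1_{\mathcal W}]-\mathbb EQ\ \ge\ \pi-\mathbb E[M\mathbf 1_{\mathcal A}]-48X.$$
The last step uses $P(\mathcal H)\ge\pi-P(\mathcal W)$ and Cauchy–Schwarz.

Let $q_j=2^j\epsilon^2$ and $J=\lceil2\log_2(1/\epsilon)\rceil$. Split $M=M_0+\dots+M_{J+1}$ according to the cumulative variance including the current edge, using the blocks $[0,q_0],(q_0,q_1],\dots,(q_J,\infty)$. This split is predictable, so each $M_j$ has mean zero. We may therefore apply Cauchy–Schwarz to $\mathbb E[M_j\mathbf 1_{\mathcal A}]$ on either $\mathcal A$ or its complement. Put $\zeta=1-P(\mathcal A)\le\pi+16X$.

- For $j=0$, we have $\mathbb EM_0^2\le Q_0+\epsilon^2\zeta$. The term is at most $\epsilon\zeta+\sqrt{\zeta Q_0}$.
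- For $1\le j\le J$, let $a$ and $a'$ be the probabilities that block $j$ is used and $\mathcal A$ does or does not occur, respectively. Then $\mathbb EM_j^2\le q_j(a+a')$ and $q_ja\le2Q_0$. The term is at most $\sqrt{\min(a,a')\,q_j(a+a')}\le2\sqrt{\zeta Q_0}$.
- For $j=J+1$, the term is at most $\sqrt{P(Q>1)\,\mathbb EQ}\le\mathbb EQ$.

By AM–GM, $\mathbb E[M\mathbf 1_{\mathcal A}]\le2\epsilon\zeta+O(J^2Q_0/\epsilon)+\mathbb EQ$. Hence
$$\pi'\ge(1-2\epsilon)\pi-O(X+L^2X_0/\epsilon).$$
Multiply by $f(\{v\})$ and sum over $v$. The terms $X$ sum to $\sum_bx_b\rho_S(b)$, and the terms $X_0$ sum to $\sum_bx_bF_p(b\mid S)$. □

## PROOF OF THEOREM 1

*Proof:* Greedy has ratio $1-1/e$ [5], so $\mathrm{OPT}_k(p)\le B\le2\,\mathrm{OPT}_k(p)$. By Lemma 2(b), $U$ only shrinks during an attempt. If $|U|<g$, the next round empties it.

Otherwise, let $T$ be the set added and let $b$ be uniform in $U\setminus T$. By symmetry and Lemma 2,
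$$\mathbb E\,\rho_{H\cup T}(b)\le\mathbb E\,\rho_T(b)=\mathbb E\,F_p(T\cup\{b\})/g\le B/g .$$
By Markov's inequality, each round at least halves $\mathbb E|U|$. Thus an attempt succeeds with probability at least $1/2$. The output has $|H|\le(g-1)R\le\epsilon k$ and satisfies, with room to spare,
$$\rho_H(b)\le\frac{5R\,\mathrm{OPT}_k(p)}{\epsilon k}\qquad\text{for all }b.\tag{9}$$

The same bound holds for every $S\supseteq H$. Insert it into Lemma 4 or Lemma 5, and use $R=O(L)$, $F_p(S)\le2\,\mathrm{OPT}_k(p)$, and $f_{\max}\le\mathrm{OPT}_k(p)$. This gives (2) for any $H$ satisfying (9). □

## PROOF OF LEMMA 6

*Proof:* Put $y=\Gamma d(p,p')/k$. Let $S$ be the union of an optimal set for $p$ and the anchors for $p$. Its marginal gains are at most $\mathrm{OPT}_{k+1}(p)-\mathrm{OPT}_k(p)\le\mathrm{OPT}_k(p)/k$. Since $|S|\le(1+\epsilon)k$, Theorem 1 gives
$$(1+\epsilon)\mathrm{OPT}_k(p')\ge F_{p'}(S)\ge(1-5\epsilon-y)\mathrm{OPT}_k(p).$$
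If $y\le1/4$, then $\mathrm{OPT}_k(p)\le(1+12\epsilon+3y)\mathrm{OPT}_k(p')$.

If $y>1/4$, apply that bound with the budget $k'=\lceil4y\rceil k\le8yk$. (For $k'\ge n$, both optima equal $f(V)$.) We obtain
$$\mathrm{OPT}_k(p)\le\mathrm{OPT}_{k'}(p)\le2.5\,\mathrm{OPT}_{k'}(p')\le20y\,\mathrm{OPT}_k(p').\qquad\square$$

## PROOF OF THEOREM 2

*Proof:* Let $\alpha=1-1/e$, or $\alpha=1$ for exhaustive search. Write $O^*=\mathrm{OPT}_k(p^*)$, $\hat O=\mathrm{OPT}_k(\hat p)$, and $\kappa=\Gamma/k$.

There are at most $(n+1)2^n$ influences and shares, and each is the mean of a variable in $[0,nf_{\max}]$. By Hoeffding's inequality, polynomially many simulations estimate all of them within $\epsilon f_{\max}/k$, with probability at least $1-1/(2n)$.

On this event, $H$ satisfies (9) for $\hat p$. Since $k-|H|\ge(1-\epsilon)k$, we also have $F_{\hat p}(S_t)\ge(\alpha-3\epsilon)\hat O$. For both choices of $T$, each simulated marginal gain is at most the simulated value of $T$ divided by $k-|H|$. Hence $F_{\hat p}(b\mid S_t)\le2\hat O/k$. By (2),
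$$F_{p'}(S_t)\ge\big(\alpha-8\epsilon-\kappa\, d(\hat p,p')\big)\hat O\qquad\text{for every }p'.\tag{10}$$

Let $S^*$ be optimal for $p^*$. Apply Lemma 1 with $\tau=20\kappa O^*$ to $p\mapsto-F_p(S^*)$ and to $p\mapsto F_p(S)$ for every $|S|\le k$. With $u=O(k\log n)$, all conclusions hold together with probability at least $1-1/(2n)$. For large $C'$, the hypotheses give $\tau(40D+80u/N)\le\epsilon O^*$.

The first function supplies a vector $p''$. Put $y=20\kappa\,d(\hat p,p'')$. By Lemma 6,
$$(1-\epsilon+y)O^*\le F_{p''}(S^*)\le(1+12\epsilon+y)\hat O .$$
Thus $\hat O\ge(1-13\epsilon)O^*$. Since influence is nonnegative, (10) now gives
$$F_{p'}(S_t)\ge\big(\alpha-21\epsilon-\kappa\, d(\hat p,p')\big)O^*\qquad\text{for every }p'.$$
Take the vector $p'$ supplied for $S=S_t$. Then
$$F_{p^*}(S_t)\ge F_{p'}(S_t)+\tau\, d(\hat p,p')-\epsilon O^*\ge(\alpha-22\epsilon)O^*.\qquad\square$$

## PROOF OF COROLLARY 1

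*Proof:* Here $N=\sum_{x<\ell}e^{-x/\ell}\ge\ell/2$. The squared Hellinger distance between Poisson laws with means $\lambda$ and $\lambda'$ is at most $(\sqrt\lambda-\sqrt{\lambda'})^2$, and passing to indicators cannot increase it. By convexity and the triangle inequality,
$$D\le\sum_xh(x)\sum_e\big(\sqrt{\lambda_{t-x}(e)}-\sqrt{\lambda_t(e)}\big)^2\le\ell^2\Delta^2k .$$
So Theorem 2 applies when $\Delta^2\le c\epsilon^3/(\Gamma^3L^2)$. Substituting the two values of $\Gamma$ gives the claim. □

## PROOF OF THEOREM 3

*Proof:* Form $k$ blocks, each with two candidates and two sinks. Sinks have weight 1, and all other users have weight 0. Each candidate has an edge to both sinks in its block. Independently in each block, a uniformly random candidate is *special*.

Let $\ell=\lceil\Delta^{-2/3}\rceil$ and $a=1/(4\sqrt\ell)$. Edges from ordinary candidates have rate $\ln2$. At age $x$, edges from special candidates have rate
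$$\big(\sqrt{\ln2}+a\max(0,1-x/\ell)\big)^2 .$$
These rates have speed $\Delta$, because $2(a/\ell)^2\le\Delta^2$.

At time $t$, a special edge has probability $1/2+\gamma$, where $a/2\le\gamma\le1/4$. A special candidate has influence $1+2\gamma$, and any other user has influence at most 1. Hence the optimum is $k(1+2\gamma)$. A feasible set with $s$ special candidates has influence at most $k+2\gamma s$.

Changing which candidate is special in one block changes the law of the stream by at most $4\ell a^2=1/4$ in squared Hellinger distance. The total variation distance is therefore at most $1/2$. So in each block, the probability of selecting the special candidate exceeds that of selecting the ordinary one by at most $1/2$. At most $k$ users are selected, which gives $\mathbb Es\le3k/4$.

The expected relative loss is thus at least
$$\frac{\gamma/2}{1+2\gamma}\ge\frac a6=\frac1{24\sqrt\ell}\ge\frac{\Delta^{1/3}}{34},$$
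and some fixed choice of special candidates attains this bound. For the second claim, use the given $\ell$ and the constant special rate $(\sqrt{\ln2}+a)^2$. The same calculation applies. □

## REFERENCES

[1] J. Zhao, P. Wang, W. Zhang, Z. Zhang, M. Liu, J. Tao, and J. C. S. Lui, "Tracking influencers in decaying social activity streams with theoretical guarantees," *IEEE/ACM Trans. Netw.*, 2024, doi:10.1109/TNET.2023.3323028.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[3] W. Chen, T. Lin, Z. Tan, M. Zhao, and X. Zhou, "Robust influence maximization," in *Proc. KDD*, 2016.

[4] G. Sadeh, E. Cohen, and H. Kaplan, "Sample complexity bounds for influence maximization," in *Proc. ITCS*, 2020.

[5] G. Nemhauser, L. Wolsey, and M. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.

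[6] B. Peng, "Dynamic influence maximization," in *Proc. NeurIPS*, 2021.

[7] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *Proc. SODA*, 2014.

[8] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen, "Efficient algorithms for influence maximization in general models and observed cascades," 2026, *arXiv:2606.22241*.

[9] W. Chen, X. Sun, J. Zhang, and Z. Zhang, "Network inference and influence maximization from samples," in *Proc. ICML*, 2021.

[10] Z. Zhang, "Budget-independent influence maximization in nearly linear time," 2026, *arXiv:2609.23604*.

[11] S. Seddighin, "Maximizing social influence in almost linear time," 2026, *arXiv:2609.36236*.

[12] X. He and D. Kempe, "Robust influence maximization," in *Proc. KDD*, 2016.

[13] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. STOC*, 2020.

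[14] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani, "Fast greedy algorithms in MapReduce and streaming," in *Proc. SPAA*, 2013.

[15] R. O'Donnell and R. Servedio, "Learning monotone decision trees in polynomial time," *SIAM J. Comput.*, vol. 37, 2007.

[16] O. Schramm and J. Steif, "Quantitative noise sensitivity and exceptional times for percolation," *Ann. Math.*, vol. 171, 2010.

[17] M. Menshikov, "Coincidence of critical points in percolation problems," *Soviet Math. Dokl.*, vol. 33, 1986.

[18] M. Aizenman, H. Kesten, and C. Newman, "Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation," *Commun. Math. Phys.*, vol. 111, 1987.

[19] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, 1991.

[20] A. Owen, "Empirical likelihood ratio confidence intervals for a single functional," *Biometrika*, vol. 75, 1988.

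[21] D. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.
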